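# A CUBIC LOWER BOUND FOR LINEAR FEASIBILITY PROBLEMS WITH LONG RATIONAL COEFFICIENTS GIVEN BY SEPARATION ORACLES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the number of calls to a separation oracle needed to find a nonzero vector in a full-dimensional cone $Ax\ge \mathbf 0$ in $\mathbb R^n$. The entries of $A$ are fractions whose numerators and denominators are at most $2^B$ in absolute value. Chubanov's algorithm solves this problem in a number of calls polynomial in $n$ and $B$. We prove that, for $B\ge n$, the optimal number is $\Theta(n^3B)$, for deterministic and randomized algorithms alike. In this range $O(n^2B)$ calls suffice for integer entries, so the denominators cost a factor of order $n$. For every $B\ge 4\log_2 n$ we obtain the lower bound $\Omega(n^{5/2}B)$. When $B$ is much smaller than $n$, a gap to the upper bound $O(n^3B)$ remains.

## 1. INTRODUCTION

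In this paper, we determine how small the polynomial in a "polynomial oracle time" algorithm for linear inequalities can be made. The parameters are those of Chubanov [5]: the number $n$ of variables and the maximum binary size $B$ of an entry of the *rational* coefficient matrix. We count only oracle calls and place no restriction on the computations between them.

The algorithm of [5] finds a nonzero point of a full-dimensional cone in $O(n^3\log|\det X^*|^{-1})$ calls. Here $X^*$ is a matrix of maximum absolute determinant whose columns lie in the cone and have norm at most one. In terms of $n$ and $B$, this is $O(n^6B)$. Dadush, Végh, and Zambelli give a related rescaling algorithm in [6] and treat polyhedra that need not be full-dimensional in [7]. Vaidya's cutting plane method [13] needs $O(n^3B)$ calls. For integer entries it needs only $O(n^2(B+\log n))$, because a nonzero subdeterminant is then at least $1$ in absolute value, rather than at least $2^{-n^2B}$. One might suspect that this difference comes from a careless estimate. We show that it does not.

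Cutting plane methods are optimal in terms of the ratio between the radii of an outer and an inner ball; see Nemirovsky and Yudin [11], Braun, Guzmán, and Pokutta [4], and Obozov and Gasnikov [12]. The hard instances for this fact use cuts whose coefficients grow with the required precision, so they do not settle the question for a given $B$. The best previous lower bound in terms of $n$ and $B$ that we know is $\Omega(n^2B)$. It comes from the work of Maass and Turán [10] on learning halfspaces over an integer grid. Allowing fractions does not help an argument that only hides one bit of the answer per call: even in the rational case, the possible rows divide $\mathbb R^n$ into just $2^{O(n^2B)}$ cells.

Our results are as follows, with $n$ sufficiently large.

- For $B\ge4\log_2 n$, every randomized algorithm needs
$$\Omega\left(n^2B\cdot\min\left\{n,\sqrt{\frac{nB}{\log_2(2+n/B)}}\right\}\right)$$
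calls (Theorem 2.1). This is always $\Omega(n^{5/2}B)$. The hard systems have polynomially many rows and a deterministic polynomial-time oracle.
- For $B\ge n$, the optimal number of calls is $\Theta(n^3B)$ (Corollary 2.1). In particular, the least total degree of a polynomial in $n$ and $B$ that bounds the number of calls is exactly four.
- For $B\ge4\log_2 n$, the worst-case value of $\log|\det X^*|^{-1}$ is $\Theta(n^3B)$ (Corollary 2.2). Thus the bound of [5] cannot be improved by a sharper estimate of this determinant.

The main step is arithmetic. A row of $n$ short fractions can act like a single coefficient with $\Omega(nB)$ bits. We show that the *same* variables can provide such coefficients for many independent quantities, and for $\Omega(n)$ of them when $B\ge n$. The quantities are values of one polynomial, and the denominators come from a Hilbert matrix. We then arrange many rounds of binary searches. In each round all searches but one are decoys, and the variables of the decoys are used again in the next round.

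Several ingredients have precedents. Storing several numbers as values of one polynomial is the device of packed secret sharing [8]. The pigeonhole argument for small integer vectors with vanishing moments goes back to Bloch and Pólya [2]. Wojtczak [14] used sums of fractions with prime denominators to prove strong NP-hardness of rational knapsack problems. Searches with hidden random signs appear in [4]. Forcing an algorithm through many separate hard instances is the idea behind the mixed-integer lower bounds of Basu, Jiang, Kerger, and Molinaro [1].

## 2. LOWER BOUND

Logarithms are to base two, $[k]=\{1,\dots,k\}$, and $\mathbf 1$ is an all-one vector. A number has *size at most $B$* if it equals $p/q$ for integers with $|p|\le 2^B$ and $1\le q\le 2^B$. This agrees with the usual binary size up to a constant factor.

The problem is to find $x\in\mathbb R^n$ with

$$Ax\ge\mathbf 0,\qquad x\ne\mathbf 0, \tag{2.1}$$

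where the entries of $A$ have size at most $B$ and the cone $Ax\ge\mathbf 0$ is full-dimensional. Given any real vector, a separation oracle either confirms that it satisfies $Ax\ge \mathbf 0$ or returns a row violated at it. An algorithm knows $n$ and $B$, accesses $A$ only through the oracle, and must work with every such oracle.

Unless stated otherwise, $n$ exceeds an absolute constant and $B\ge4\log n$ is an integer. Put

$$\tau=\log(2+n/B),\qquad \kappa=\min\{n,\sqrt{nB/\tau}\}.$$

Since $\tau\le B$, we have $\kappa\ge\sqrt n$. The parameters of the construction are

$$N=\lfloor n/5\rfloor,\qquad H=2^{B-1},\qquad k=4\lfloor\kappa/128\rfloor,$$

$$d=\lfloor N/k\rfloor,\qquad h=\lfloor N(B-1)/4\rfloor,\qquad \Lambda=dh.$$

They satisfy

$$k=\Theta(\kappa),\qquad 4\le k\le N/4,\qquad N^4\le H,\qquad k^2\Lambda=\Theta(\kappa n^2B), \tag{2.2}$$

and also

$$(eN/k)^{k^2}\le H^{N/4}. \tag{2.3}$$

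To check (2.3), note that $y^2\log(eN/y)$ increases on $(0,N]$. Moreover, $k\le\kappa/32$, $eN\le n$, and $n/\kappa\le 2+n/B=2^\tau$. Therefore

$$k^2\log\frac{eN}{k}\le\frac{\kappa^2}{1024}(5+\tau)\le\frac{6nB}{1024}\le\frac{N(B-1)}4 .$$

The first lemma contains the arithmetic part of the construction.

**Lemma 2.1.** *There are vectors $v_1,\dots,v_k\in\mathbb Q^N$ with $\|v_l\|_\infty\le2^{kB}$ and sets $F_1,\dots,F_k\subset\mathbb Q^N$ with the following properties. Each $F_i$ consists of $2^h-1$ vectors with entries of size at most $B$, and*

*(i) $b^Tv_l=0$ whenever $b\in F_i$ and $l\ne i$;*

*(ii) the numbers $b^Tv_i$, $b\in F_i$, lie in $[-N,N]$ and differ pairwise by at least $2^{-NB}$.*

*Proof.* Index the coordinates by $j=0,\dots,N-1$. For $i\in[k]$ let

$$q_{ij}=H+i+j,$$

so that $H<q_{ij}\le2^B$. For $l\in[k]$ consider the polynomial

$$L_l(Y)=\prod_{t\in[k]\setminus\{l\}}\frac{Y+H+t}{t-l}.$$

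It has degree $k-1$. The value $L_l(-H-i)$ is $1$ for $i=l$ and $0$ for the other $i\in[k]$. Let $v_l=(L_l(0),\dots,L_l(N-1))$. Then $\|v_l\|_\infty\le2^{kB}$.

Let $\mathcal P$ be the set of $p\in\mathbb Z^N$ with $\|p\|_\infty<H$ such that

$$\sum_j p_jR(j)=0\quad\text{for all polynomials $R$ of degree at most } k-2. \tag{2.4}$$

For $p\in\mathbb Z^N$ put

$$b_i(p)=(p_j/q_{ij})_j,\qquad \theta_i(p)=\sum_jp_j/q_{ij}.$$

The quotient $(L_l(Y)-L_l(-H-i))/(Y+H+i)$ is a polynomial of degree $k-2$. Applying (2.4) to it, we obtain, for $p\in\mathcal P$,

$$b_i(p)^Tv_l=\sum_j\frac{p_jL_l(j)}{j+H+i}=L_l(-H-i)\,\theta_i(p).$$

This is $0$ for $l\ne i$ and $\theta_i(p)$ for $l=i$.

Fix $i$ and let $Q=\prod_jq_{ij}\le2^{NB}$. The values of $\theta_i$ on $\mathcal P$ lie in $[-N,N]$ and are integer multiples of $1/Q$. It remains to show that there are at least $2^h$ of them, since $F_i$ can then be formed from vectors $b_i(p)$ with distinct values.

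Consider the homomorphism

$$\prod_j(\mathbb Z/q_{ij}\mathbb Z)\longrightarrow\mathbb Q/\mathbb Z,\qquad p\longmapsto\theta_i(p)\bmod 1.$$

The $q_{ij}$ are consecutive integers, so the partial fraction identity

$$\sum_{j=0}^{N-1}(-1)^j\binom{N-1}{j}\frac1{q_{ij}}=\frac{(N-1)!}{Q}$$

holds. Hence the image contains an element of order at least $Q/(N-1)!$. The domain has $Q$ elements, so the kernel has at most $(N-1)!\le N^N\le H^{N/4}$ elements. The box $\{0,\dots,H-1\}^N$ maps injectively into the domain. Consequently, $\theta_i$ takes each value at most $H^{N/4}$ times on this box.

Now classify the points of the box by their moments

$$\sum_jp_j\binom jr,\qquad r=0,\dots,k-2.$$

The $r$th moment is an integer between $0$ and $(H-1)\binom N{r+1}$. It therefore has at most $H(eN/k)^k$ possible values. By (2.2) and (2.3), the number of classes is at most

$$H^k(eN/k)^{k^2}\le H^{N/2}.$$

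Some class thus has at least $H^{N/2}$ points, and $\theta_i$ takes at least $H^{N/4}\ge2^h$ values on it. Subtract one fixed member of the class from all its members. The differences belong to $\mathcal P$, and $\theta_i$ takes equally many values on them. ∎

Next we use the numbers in (ii) as thresholds for binary search. Introduce variables $u\in\mathbb R^N$ and $z_{i,a}$, where $i\in[k]$ and $a\in[d]$, and write $w=(u,z)$. For a string $\omega$, let $\omega_{<r}$ denote its first $r-1$ symbols. Put

$$\gamma=2^{-NB-1}.$$

**Lemma 2.2.** *For every $i\in[k]$ there are vectors $f_{i,\alpha}$, indexed by the $\pm1$ strings $\alpha$ of length less than $\Lambda$, and vectors $w_{i,\omega}$, indexed by $\omega\in\{\pm1\}^\Lambda$, with the following properties. The entries of $f_{i,\alpha}$ have size at most $B$, and*

*(i) $f_{i,\alpha}^Tw_{l,\omega}=0$ for $l\ne i$;*

*(ii) $\omega_r\,f_{i,\omega_{<r}}^Tw_{i,\omega}\ge\gamma$ for all $r\in[\Lambda]$;*

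*(iii) $|f_{i,\alpha}^Tw_{i,\omega}|\le3N$ and $\|w_{i,\omega}\|_\infty\le2^{kB}$.*

*Proof.* Arrange the elements $b\in F_i$ in a complete binary search tree according to the thresholds $b^Tv_i$. The thresholds divide the line into $2^h$ intervals. These correspond to the strings in $\{\pm1\}^h$, where $+1$ means "above the current threshold". In every interval choose a point of absolute value at most $N+1$ whose distance from all thresholds is at least $\gamma$.

Split $\omega$ into $d$ consecutive pieces of length $h$. Define $w_{i,\omega}$ as follows: $u=v_i$, the variable $z_{i,a}$ is the point chosen for the $a$th piece, and $z_{l,a}=0$ for $l\ne i$.

Suppose that $\alpha$ consists of $a-1$ complete pieces followed by fewer than $h$ further symbols. These further symbols lead from the root to a node $b$ of the tree. Define

$$f_{i,\alpha}^Tw=z_{i,a}-b^Tu.$$

Property (i) follows from Lemma 2.1(i). Properties (ii) and (iii) follow from the choice of the points and the bounds in Lemma 2.1. ∎

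Since the inequalities in (2.1) are not strict, we also need a way to force a variable to be positive while allowing it to be extremely small.

**Lemma 2.3.** *There are an $N\times N$ matrix $C$ with entries in $(0,1)$ of size at most $B$, an integer $\nu$ with $0\le\nu<N^2$, and an integer $P>H^{N^2}$ such that*

$$\mathbf 1^TC\mathbf 1=\nu+1/P.$$

*Proof.* By Chebyshev's estimates, $(H,2H]$ contains $\Omega(H/\log H)$ primes, which is more than $\sqrt H\ge N^2$. Choose distinct primes $\rho_{jl}$, $j,l\in[N]$, in this interval, and let $P$ be their product. Let $\mu_{jl}\in[\rho_{jl}-1]$ be the inverse of $P/\rho_{jl}$ modulo $\rho_{jl}$. Then

$$\sum_{j,l}\mu_{jl}P/\rho_{jl}\equiv1\pmod P,$$

and we can take $C_{jl}=\mu_{jl}/\rho_{jl}$. ∎

We can now write down the hard system. Its variables are $w$, a scalar $x_0$, vectors $\xi,\eta\in\mathbb R^N$, and vectors $g,s\in\mathbb R^k$. There are at most $4N+2k+1\le n$ of them, and we add unused variables to reach $n$.

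The *fixed rows* are

$$-Hx_0\le x_j\le Hx_0\quad\text{for every variable $x_j$ other than }x_0, \tag{2.5}$$

$$\xi\ge x_0\mathbf 1,\qquad\eta\ge C\xi,\qquad s_t\ge\mathbf 1^T\eta-\nu x_0\quad(t\in[k]). \tag{2.6}$$

A nonzero vector satisfying (2.5) has $x_0>0$. If it also satisfies (2.6), then Lemma 2.3 gives

$$s_t\ge x_0/P>0\qquad(t\in[k]). \tag{2.7}$$

The other rows are random. Choose a permutation $\pi$ of $[k]$ and strings $\omega^{t,i}\in\{\pm1\}^\Lambda$, for $t,i\in[k]$, all uniformly and independently. Let

$$S_t=\{\pi(t),\dots,\pi(k)\}.$$

For each $t\in[k]$, the *rows of round $t$* are

$$\sum_{i\in S_t}g_i\ge(k+1)s_t, \tag{2.8}$$

$$\omega^{t,i}_r\,f_{i,\omega^{t,i}_{<r}}^Tw\ge g_i-s_t\qquad(i\in S_t,\ r\in[\Lambda]), \tag{2.9}$$

$$g_i\le s_t\qquad(i\in S_t\setminus\{\pi(t)\}). \tag{2.10}$$

The system has $O(k^2\Lambda)$ rows, and all its coefficients have size at most $B$.

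Row (2.8) forces some $g_i$ above $s_t$, and for this $i$ the rows (2.9) pose a search problem of depth $\Lambda$. The rows (2.10) make every choice except $i=\pi(t)$ a decoy. The slack $s_t$ leaves room to reuse the decoys at a smaller scale, as the next lemma shows.

**Lemma 2.4.** *For every choice of $\pi$ and the strings, the system (2.5), (2.6), (2.8)–(2.10) defines a full-dimensional cone.*

*Proof.* We give a point at which every row holds strictly. Let

$$\delta=\frac{\gamma}{9kN},\qquad\lambda_t=2^{-kB}\delta^t,$$

and set

$$x_0=1,\qquad w=\sum_{t=1}^k\lambda_t\,w_{\pi(t),\,\omega^{t,\pi(t)}},\qquad g_{\pi(t)}=\gamma\lambda_t,\qquad s_t=\frac{\gamma\lambda_t}{2k}.$$

The left side of (2.8) is at least $g_{\pi(t)}=2ks_t>(k+1)s_t$.

By Lemma 2.2(i), only one summand of $w$ contributes to $f_{i,\alpha}^Tw$, namely the one whose first index is $i$. For $i=\pi(t)$, Lemma 2.2(ii) shows that the left side of (2.9) is at least $\gamma\lambda_t=g_i>g_i-s_t$. For $i=\pi(t')$ with $t'>t$, Lemma 2.2(iii) gives, for every $\alpha$,

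$$|f_{i,\alpha}^Tw|+g_i\le4N\lambda_{t'}\le4N\delta\lambda_t<s_t.$$

So the remaining rows (2.9) and all rows (2.10) are strict as well.

By (2.2), we have $\delta\ge2^{-(N+1)B}$ and

$$s_t\ge s_k\ge2^{-kB}\delta^{k+1}\ge2^{-2kNB}\ge2^{-N^2B/2}\ge H^{-N^2}>1/P.$$

Set $\xi=(1+\epsilon)\mathbf 1$ and $\eta=C\xi+\epsilon\mathbf 1$. As $\epsilon\to0$, the value $\mathbf 1^T\eta-\nu$ tends to $1/P$. Hence (2.6) is strict for small $\epsilon>0$.

Finally, set the unused variables to zero. All coordinates then have absolute value at most $N+1<H$, so (2.5) is strict. ∎

The system is presented by the following oracle.

**Algorithm 2.1.**

Input: A nonzero vector $x\in\mathbb R^n$;
Output: A row violated at $x$, or a confirmation that $x$ is feasible.

0. If a fixed row is violated, return the first such row. Otherwise, perform Steps 1–4 for $t=1,\dots,k$ in this order.
1. If row (2.8) of round $t$ is violated, return it.
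2. Let $i$ be the smallest element of $S_t$ with $g_i>s_t$.
3. For $r=1,\dots,\Lambda$ in this order, if row (2.9) with indices $t,i,r$ is violated, return it.
4. If $i\ne\pi(t)$, return row (2.10) with indices $t,i$.
5. If all $k$ rounds have been passed, return the first violated row of the whole system, or confirm feasibility if there is none.

**Remark 2.1.** *The index in Step 2 exists by (2.7) and (2.8), since $|S_t|\le k$. The row returned in Step 4 is violated by the choice of this index. Thus Algorithm 2.1 is a correct separation oracle. It is deterministic, keeps no information between calls, and runs in polynomial time on rational inputs, given the list of rows.*

**Theorem 2.1.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $n$ and all integers $B\ge4\log n$. Consider the random system above, given by Algorithm 2.1. Any randomized algorithm that makes at most $c\kappa n^2B$ calls solves (2.1) with probability at most $2^{-c\kappa}$. In particular, for every such algorithm there is a fixed system on which its success probability is at most $2^{-c\kappa}$.*

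*Proof.* Let $T=\lfloor k^2\Lambda/512\rfloor$ and consider an algorithm making fewer than $T$ calls. By conditioning on its random choices, we may assume that it is deterministic. We may also assume that it never queries or outputs $\mathbf 0$. Let it make one additional call at its output. If the output is a solution, this call reaches Step 5. It therefore suffices to bound the probability of the event $E$ that one of the first $T$ calls reaches Step 5. We stop the run as soon as this happens.

Say that the bit $\omega^{t,i}_r$ is *exposed* when Step 3 first examines the indices $t,i,r$. Say that $i$ is *tested in round $t$* when Step 4 is first executed with $t,i$. The test is *positive* if $i=\pi(t)$.

A call enters round $t$ only after positive tests in all earlier rounds, and these determine $S_t$. It examines the indices $t,i,r$ only after the bits of $\omega^{t,i}_{<r}$ have been exposed. By induction, the whole run so far is determined by the exposed bits and the outcomes of the tests. This includes the replies of the oracle and the choice of the next exposure or test. In particular, each bit is uniform at the moment of its exposure, conditionally on the past.

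*Few bits are exposed.* When $\omega_r^{t,i}$ is about to be exposed, the number

$$\phi=f_{i,\omega^{t,i}_{<r}}^Tw$$

is already determined, and $g_i-s_t>0$. Call the exposure *stopping* if $\omega^{t,i}_r=-1$ in the case $\phi\ge0$, or if $\omega^{t,i}_r=+1$ in the case $\phi<0$. At a stopping exposure, the left side of (2.9) is nonpositive and the right side is positive, so the call ends. Thus each call contains at most one stopping exposure.

Each exposure is stopping with conditional probability $1/2$. The indicators of successive exposures being stopping are therefore independent fair bits; if the run ends early, extend this sequence by further fair bits. If at least $4T$ bits are exposed in $T$ calls, then at most $T$ of the first $4T$ indicators equal one. By Hoeffding's inequality,

$$\Pr[\text{at least $4T$ bits are exposed}]\le e^{-T/2}. \tag{2.11}$$

*Many tests are needed.* Call a round *cheap* if one of its first $k/32$ tests is positive. Let $t\le k/2$, and fix all the strings and the values $\pi(1),\dots,\pi(t-1)$. These data determine which of the earlier rounds are cheap. They also determine the list of indices that will be tested in round $t$ for as long as the outcomes are negative, because until a positive outcome no call gets beyond round $t$. The index $\pi(t)$ is still uniform on $S_t$, and $|S_t|>k/2$. Hence round $t$ is cheap with conditional probability at most $1/16$.

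It follows that any prescribed $k/4$ of the first $k/2$ rounds are all cheap with probability at most $16^{-k/4}$. By the union bound,

$$\Pr[\text{at least $k/4$ of the first $k/2$ rounds are cheap}]\le2^{k/2}\,16^{-k/4}=2^{-k/2}. \tag{2.12}$$

Suppose now that $E$ occurs and the event in (2.12) does not. Every round has a positive test, so at least $k/4$ rounds have more than $k/32$ tests each. Before $i$ is tested in round $t$, all $\Lambda$ bits of $\omega^{t,i}$ are exposed. The number of exposed bits is therefore at least $k^2\Lambda/128\ge4T$, and the event in (2.11) occurs. We conclude that

$$\Pr[E]\le2^{-k/2}+e^{-T/2}.$$

The theorem follows from (2.2). ∎

**Remark 2.2.** *The bound also applies to deciding whether the cone is full-dimensional or equal to $\{\mathbf 0\}$. Add the row $g_{\pi(k)}\le s_k$, and let the oracle return it instead of entering Step 5. Every nonzero vector is then rejected, so the new system has only the zero solution. The two oracles give the same replies unless $E$ occurs.*

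For the matching upper bounds we use a standard estimate. It holds for all $n\ge2$ and $B\ge1$.

**Lemma 2.5.** *Let $A\neq 0$ have entries of size at most $B$ and define a full-dimensional cone. Put $\varepsilon=1/(n2^{B+1})$ and $R=n!\,2^{nB+n^2B}$. There is a point $\bar x$ with $2\varepsilon\le\|\bar x\|_\infty\le R$ such that $A_ix\ge1/2$ for every nonzero row $A_i$ and every $x$ with $\|x-\bar x\|_\infty\le\varepsilon$. If $A$ is integral, one can take $R=n!\,2^{nB}$.*

*Proof.* Delete the zero rows. Full dimension implies that $Ax\ge\mathbf 1$ is feasible. A minimal face of this polyhedron contains a point $\bar x$ obtained by solving $A'x'=\mathbf 1$ for a nonsingular square submatrix $A'$ and setting the other coordinates to zero.

Multiplying $\det A'$ by the denominators of all entries of $A'$ gives a nonzero integer. Thus $|\det A'|\ge2^{-n^2B}$, and $|\det A'|\ge1$ in the integral case. Cramer's rule gives $\|\bar x\|_\infty\le R$. The other assertions follow from $A_i\bar x\ge1$ and $\|A_i\|_1\le n2^B$. ∎

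**Corollary 2.1.** *Problem (2.1) can be solved deterministically in $O(n^3B)$ calls, and in $O(n^2(B+\log n))$ calls if $A$ is integral. For large $n$ and $B\ge n$, the optimal number of calls for rational entries is $\Theta(n^3B)$. This holds both for deterministic algorithms and for randomized algorithms with success probability at least $1/2$.*

*Proof.* Vaidya's method [13] (see also [9]) takes a separation oracle for a convex set $K\subseteq[-R',R']^n$. In $O(n\log(nR'/\varepsilon))$ calls, it finds a point of $K$ or concludes that $K$ contains no ball of radius $\varepsilon$.

Query any nonzero vector. If it is not a solution, we obtain a nonzero row, say $A_1$. Apply the method to

$$K=\{x:\ Ax\ge\mathbf 0,\ A_1x\ge1/2,\ \|x\|_\infty\le R+1\}.$$

This set does not contain $\mathbf 0$, and by Lemma 2.5 it contains a ball of radius $\varepsilon$. This proves both upper bounds. For $B\ge n$ we have $\kappa=\Theta(n)$, so Theorem 2.1 gives the matching lower bound. ∎

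**Corollary 2.2.** *Let $n$ be large and $B\ge4\log n$. Over all full-dimensional cones $Ax\ge\mathbf 0$ with entries of size at most $B$, the maximum of $\log|\det X^*|^{-1}$ is $\Theta(n^3B)$.*

*Proof.* For the upper bound, we may assume $A\ne0$. Take $\bar x$ from Lemma 2.5 and an index $j_0$ with $|\bar x_{j_0}|\ge2\varepsilon$. Let $\mathbf e_j$ denote the unit vectors. The $n$ vectors $\bar x$ and $\bar x+\varepsilon\mathbf e_j$, $j\ne j_0$, lie in the cone. Their norms are at most $\sqrt n(R+1)$, and their determinant is at least $\varepsilon^n$ in absolute value. Hence

$$|\det X^*|\ge\left(\frac{\varepsilon}{\sqrt n(R+1)}\right)^n=2^{-O(n^3B)}.$$

For the lower bound, take $C,\nu,P$ from Lemma 2.3 and consider the system

$$\xi\le x_0\mathbf 1,\qquad\eta\le C\xi,\qquad0\le y_j\le\mathbf 1^T\eta-\nu x_0\quad(j\in[N]),$$

with the remaining variables free. For small $\epsilon>0$, all its rows are strict at

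$$x_0=1,\qquad \xi=(1-\epsilon)\mathbf 1,\qquad \eta=C\xi-\epsilon\mathbf 1,\qquad y_j=\frac1{2P}.$$

So the cone is full-dimensional. Every solution has $0\le y_j\le x_0/P$. Thus $N$ rows of $X^*$ have norm at most $\sqrt n/P$, and the others have norm at most $\sqrt n$. Hadamard's inequality gives

$$|\det X^*|\le n^{n/2}P^{-N}\le n^{n/2}\,2^{-N^3(B-1)}=2^{-\Omega(n^3B)}.\qquad∎$$

**Remark 2.3.** *For $4\log n\le B<n$, our upper and lower bounds on the number of calls differ by a factor of order $\sqrt{(n/B)\log(2+n/B)}$, and we do not know which is closer to the truth. Closing this gap from below would need a different construction. Indeed, (2.4) says that $\sum_jp_jZ^j$ has a zero of order at least $k-1$ at $Z=1$. For a nonzero integer polynomial of degree less than $N$ with coefficients bounded by $2^B$, this order is $O(\sqrt{NB})$, by a theorem of Borwein, Erdélyi, and Kós [3].*
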